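# Nonparametric transformation model for survival data with dependent censoring: an exact condition for identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression models for dependent censoring are usually identified through a parametric copula, a condition on the tail of the errors, or a rank condition on the unknown distribution. We show that these restrictions can be removed, with one exception. We consider a joint transformation model in which the transformations, the regression functions and the joint error distribution are all unspecified. The covariates must move the regression functions independently, but they may be shared by all times and confined to an arbitrarily small region. For one survival time and one dependent censoring time, we prove that the transformations are always identified. The regression functions are identified if and only if the data do not have the Koziol–Green form on a slab of covariate values. For any number of competing risks with an analytic error distribution, the transformations are again always identified, and so are the regression functions unless two risks share a transformation. We also give closed-form, $\sqrt n$-consistent and asymptotically normal estimators of the transformations, the average covariate effects and an association parameter.

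## 1. Introduction

Patients often leave a study for reasons related to their prognosis. The censoring time $C$ then depends on the survival time $T$, and only the smaller of the two is recorded, unless administrative censoring comes first. Tsiatis (1975) showed that such data alone cannot reveal the dependence. Every method therefore rests on restrictions, and it is important to know which of them are needed.

One line of work restricts the copula. It is known in Zheng and Klein (1995), and parametric in Czado and Van Keilegom (2023) and Deresa and Van Keilegom (2024). Hiabu et al. (2023) and Tedesco (2026) combine an Archimedean copula with exclusion restrictions. Shih et al. (2026) leave the copula free and identify ratios of effects of excluded covariates. Deresa and Van Keilegom (2021) apply one unknown transformation to $T$ and $C$, with linear regression functions and bivariate normal errors. Yu and Zhang (2024), our starting point, replace normality by a parametric copula and parametric margins that satisfy several limit conditions. They name nonparametric regression functions and competing risks as directions for further work.

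A second line leaves the error distribution unspecified. Heckman and Honoré (1989) identify a model of the kind studied here by taking limits at the origin of time. They need a tail condition and regression functions with full range. Abbring and van den Berg (2003) weaken the range condition for mixed proportional hazards with finite mean frailty. The closest results to ours avoid such limits: Lee (2006) allows unknown transformations but linear regression functions, and Lee and Lewbel (2013) allow unknown regression functions but known transformations. Both assume a rank condition on the unknown distribution. All these results are sufficient conditions. To our knowledge, it has not been determined when the model with all three components unknown is identified.

We make three contributions. First, we answer this question for two times, when the two regression functions vary independently. The only obstruction is that the follow-up time be conditionally independent of the censoring indicator, as in the model of Koziol and Green (1976). Second, we treat any number of risks. A fixed point argument shows that the rank condition needed for the transformations holds for every analytic error distribution, so it need not be assumed. Third, we turn the identifying equations into estimators with parametric rates. These include estimators of the regression coefficients of Yu and Zhang (2024) that use no model for the copula or the margins.

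Section 2 describes the model and ends with the identifiability theorems. Section 3 constructs the estimators and Section 4 states their properties. Section 5 gives examples and Section 6 lists what remains open. The proofs of the theorems are in the appendices.

## 2. Model specification

### 2.1. Nonparametric transformation model

Let $T_1,\dots,T_K$, $K\ge2$, be latent times on the real line, for instance on the logarithmic scale. Dependent censoring is the case $K=2$, $T_1=T$, $T_2=C$. Let $X\in\mathbb R^d$ collect all covariates. The model is
$$H_j(T_j)=m_j(X)+\varepsilon_j,\qquad j=1,\dots,K.\tag{2.1}$$
Its parameters are the increasing transformations $H=(H_1,\dots,H_K)^T$, the regression functions $m=(m_1,\dots,m_K)^T$, and the joint survival function
$$S(u)=P(\varepsilon_1>u_1,\dots,\varepsilon_K>u_K).$$
We write $h_j=H_j'$, $s=(s_1,\dots,s_K)^T=-\nabla S$, and $Dm$ for the $K\times d$ Jacobian of $m$.

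### 2.2. Distribution of the observation

Let $A$ be the administrative censoring time. We observe $X$, the time $Z=\min(T_1,\dots,T_K,A)$, and a label $\Delta$ equal to $j$ if $Z=T_j$ and to $0$ if $Z=A$. We make the following assumptions.

- **(A1)** $\varepsilon$ is independent of $X$, and $A$ is independent of $(T_1,\dots,T_K)$ given $X$.
- **(A2)** For some $\tau\in(1,\infty]$, $A\le\tau$ and $P(A>t\mid X)>0$ almost surely for every $t<\tau$.
- **(A3)** $X$ takes values in a connected open set $\mathcal X$, and every nonempty open subset of $\mathcal X$ has positive probability.
- **(A4)** Each $H_j$ is a $C^2$ bijection of $\mathbb R$ with $h_j>0$, and $m$ is $C^1$. Location and scale are fixed by $H_j(0)=0$, $H_j(1)=1$ and $m(x_0)=0$, for a given $x_0\in\mathcal X$.
- **(A5)** $S$ is $C^2$, and $\varepsilon$ has a positive continuous density $\varphi$. The marginal densities $\varphi_j$ obtained by integrating $\varphi$ are bounded and continuous.
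- **(A6)** For the true parameter, $Dm(x)$ has rank $K$ on a dense subset of $\mathcal X$.

We call $x$ *regular* if $Dm(x)$ has rank $K$. Assumption (A6) requires $K$ continuous covariates, but no exclusion restriction. For linear regression functions it says that the coefficient vectors are linearly independent. Some condition of this kind is needed: if $m_2$ is constant, any change of $H_2$ can be absorbed by $\varepsilon_2$.

The conditional survival function of $\min_jT_j$ and the subdensity of cause $j$ are
$$Q(t|x)=S(H(t)-m(x)),\qquad f_j(t|x)=h_j(t)\,s_j(H(t)-m(x)).\tag{2.2}$$
They satisfy the identity used by Lee (2006),
$$\nabla_xQ(t|x)=Dm(x)^T\,s(H(t)-m(x))=\sum_{j=1}^K\frac{f_j(t|x)}{h_j(t)}\nabla m_j(x).\tag{2.3}$$

By (A1)–(A3) and continuity, the distribution of $(Z,\Delta,X)$ determines the hazards $f_j/Q$, and hence $f_j$ and $Q$, on $(-\infty,\tau)\times\mathcal X$. Conversely, it depends on $(H,m,S)$ only through these functions. We therefore call a parameter $(\tilde H,\tilde m,\tilde S)$ satisfying (A4)–(A5) *equivalent* to the true one if $\tilde f_j=f_j$ on $(-\infty,\tau)\times\mathcal X$ for all $j$. A quantity is *identified* if it is the same for all equivalent parameters. No further restriction is placed on the competing parameter.

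The data involve $S$ only on
$$\Omega=\{H(t)-m(x):t<\tau,\ x\in\mathcal X\},$$
which has nonempty interior by (A6).

For $K=2$, call $x$ a *Koziol–Green point* if $f_1(t|x)/f_2(t|x)$ is constant for $t<\tau$. Equivalently, $\min(T,C)$ and $I(T\le C)$ are independent given $X=x$ and $\min(T,C)<\tau$. Put $\delta=m_2-m_1$. A *Koziol–Green slab* is a nonempty set $\{x:\delta(x)\in I\}$, with $I$ an open interval, that consists of Koziol–Green points.

**Theorem 2.1** (Identifiability under dependent censoring). *Let $K=2$ and assume (A1)–(A6). If $\tau<\infty$, assume also that $m$ is bounded.*

*(i) $H_1$ and $H_2$ are identified on $(-\infty,\tau)$.*

*(ii) $m$ is identified if and only if there is no Koziol–Green slab. In that case $S$ is identified on $\Omega$. Otherwise there is an infinite-dimensional family of equivalent parameters whose conditional distributions of $T$ differ from the true one.*

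*(iii) A Koziol–Green slab can exist only if $H_1=H_2$ on $(-\infty,\tau)$. If $\tau=\infty$ or $S$ is real analytic, one exists if and only if the set of Koziol–Green points has nonempty interior.*

Boundedness of $m$ is used only to construct the equivalent parameters. Being a Koziol–Green point is a property of the observed distribution, so the last criterion in (iii) involves no latent quantity.

**Theorem 2.2** (Identifiability for any number of risks). *Let $K\ge2$ and assume (A1)–(A6).*

*(i) If $S$ is real analytic, or if $m(\mathcal X)=\mathbb R^K$, then $H$ is identified on $(-\infty,\tau)$.*

*(ii) Suppose that $S$ and the survival functions of all subvectors of $\varepsilon$ are real analytic. Then $m$ is identified, and $S$ is identified on $\Omega$, under either of the following conditions:*

- *(a) no two of $H_1,\dots,H_K$ coincide on $(-\infty,\tau)$;*
- *(b) for at least one $x$, the functions $f_j(\cdot|x)/h_j$, $j=1,\dots,K$, are linearly independent on $(-\infty,\tau)$.*

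Once $S$ is identified on $\Omega$, so is the error density on the interior of $\Omega$. The whole of $S$, including the copula and the margins, is then identified if $m(\mathcal X)=\mathbb R^K$ or if only analytic survival functions are admitted.

Discrete covariates can be added by applying the theorems within each stratum. This identifies $m$ up to one additive vector per stratum. By Lemma D.2, the difference of two such vectors is identified whenever the ranges of $m$ in the two strata intersect.

## 3. Model estimation

Fix an interval $\mathcal T=[t_-,t_+]\supset[0,1]$ with $t_+<\tau$, a closed ball $\mathcal B\subset\mathcal X$ centred at $x_0$, and a $C^\infty$ probability density $w$ on $\mathbb R^d$ with support $\mathcal B$.

### 3.1. Estimation of the transformation functions

Put $\ell=(\ell_0,\dots,\ell_K)^T=(Q,\log f_1,\dots,\log f_K)^T$ and $\Theta=(S,\log s_1,\dots,\log s_K)^T$. By (2.2),
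$$\ell(t,x)-(0,\log h_1(t),\dots,\log h_K(t))^T=\Theta(H(t)-m(x)).\tag{3.1}$$
The left side therefore has a Jacobian of rank at most $K$ in $(t,x)$.

Let $\alpha_j(t,x)$ be $(-1)^j$ times the vector of $K\times K$ minors of the Jacobian in $x$ of $(\ell_i)_{i\ne j}$, and let $\eta_j=h_j'/h_j$. Expanding the vanishing minors of order $K+1$ along the $t$ column gives
$$\sum_{j=1}^K\alpha_j(t,x)\,\eta_j(t)=\sum_{j=0}^K\alpha_j(t,x)\,\partial_t\ell_j(t,x).\tag{3.2}$$
This equation is linear in $\eta(t)$, and its coefficients are observable. With $\Gamma_{ij}(t)=\int\alpha_i^T\alpha_j\,w\,dx$ for $1\le i,j\le K$, we obtain
$$\eta(t)=\Gamma(t)^{-1}\Big(\sum_{j=0}^K\int\alpha_i^T\alpha_j\,\partial_t\ell_j\,w\,dx\Big)_{i=1}^K,\qquad h_j(t)=\frac{\exp\int_0^t\eta_j}{\int_0^1\exp(\int_0^v\eta_j)\,dv},\qquad H_j(t)=\int_0^th_j.\tag{3.3}$$

### 3.2. Estimation of the covariate effects and the association

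Let $\bar s(t,x)=(f_j(t|x)/h_j(t))_{j=1}^K$ and $\Sigma(x)=\int_{\mathcal T}\bar s\bar s^Tdt$. By (2.3),
$$Dm(x)=\Sigma(x)^{-1}\int_{\mathcal T}\bar s\,(\nabla_xQ)^Tdt,\qquad m(x)=\int_0^1Dm(x_0+a(x-x_0))(x-x_0)\,da.\tag{3.4}$$

Let $\xi(x)$ be the second column of $Dm^T(Dm\,Dm^T)^{-1}$, and define
$$\beta=\int Dm\;w\,dx,\qquad\vartheta=\frac1{|\mathcal T|}\int_{\mathcal T}\!\int\frac{Q\;\xi^T\nabla_x\ell_1}{\bar s_2}\,w\,dx\,dt.\tag{3.5}$$
In a linear model the rows of $\beta$ are the regression coefficients. By the chain rule, the fraction in the integrand of $\vartheta$ equals $S\,\partial_1\partial_2S/(s_1s_2)$ at $H(t)-m(x)$. For $K=2$, $\vartheta$ is thus an average of the cross-ratio of Oakes (1989). It equals $1$ under independent censoring, and $1+r$ under a Clayton survival copula with parameter $r$.

### 3.3. Estimation algorithm

Let $\pi_j(t,x)$, $j=0,\dots,K$, be the subdensity of $(Z,X)$ on $\{\Delta=j\}$. Let $\pi_X$ be the density of $X$, and put $\pi_+(t,x)=P(Z>t|X=x)\pi_X(x)$. Write $\pi$ for the vector of these functions. If $P(A>t_-)=1$, then
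$$G(t,x):=P(A>t|X=x)=\exp\Big(-\int_{t_-}^t\frac{\pi_0}{\pi_+}(v,x)\,dv\Big),\qquad Q=\frac{\pi_+}{\pi_XG},\qquad f_j=\frac{\pi_j}{\pi_XG}.\tag{3.6}$$
Given $n$ independent observations, we proceed as follows.

*Step 1.* Convolve their empirical measure in $(Z,X)$ with a product kernel of bandwidth $b$. Compute $\hat\pi$ from the smoothed measure as $\pi$ is computed from the true one.

*Step 2.* Insert $\hat\pi$ in (3.6) and (3.3) to obtain $\hat Q$, $\hat f_j$ and $\hat H$.

*Step 3.* Insert these in (3.4) and (3.5) to obtain $\hat m$, $\hat\beta$ and $\hat\vartheta$.

*Step 4.* Put $\hat S(u)=\hat Q(\hat t|\hat x)$, where $(\hat t,\hat x)$ minimizes $\|\hat H(t)-\hat m(x)-u\|$ over $\mathcal T\times\mathcal B$.

Integrating kernel estimators to reach the parametric rate is an idea of Härdle and Stoker (1989). Horowitz (1996) and Chiappori et al. (2015) used it for transformation models with a single response.

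## 4. Theoretical properties of the estimators

We use the following conditions.

- **(C1)** $P(A>t_-)=1$.
- **(C2)** On a neighbourhood of $\mathcal T\times\mathcal B$, $\pi$ exists and is $C^{\nu+1}$ for an integer $\nu>d+3$, and $\pi_+>0$.
- **(C3)** The kernel is $C^\infty$, compactly supported and of order $\nu$. The bandwidth is $b=n^{-c}$ with $1/(2\nu)<c<1/(2d+6)$.
- **(C4)** $\Gamma(t)$ is nonsingular for $t\in\mathcal T$.
- **(C5)** Every $x\in\mathcal B$ is regular and has $\Sigma(x)$ nonsingular.

Condition (C1) says that every subject has some minimal potential follow-up. Condition (C4) holds automatically when $S$ is analytic, as shown in Appendix B. For $K=2$ and $H_1=H_2$, $\Sigma(x)$ is nonsingular exactly when $f_1/f_2$ varies over $\mathcal T$.

Put $\epsilon_n=b^\nu+\{\log n/(nb^{d+3})\}^{1/2}$. By (C3), $\epsilon_n=o(n^{-1/4})$.

**Theorem 4.1** (Consistency). *Under (A1)–(A6) and (C1)–(C5), the estimators are well defined with probability tending to one. The errors $\hat H-H$, $\hat m-m$ and $\hat S-S$ are $O_p(\epsilon_n)$, uniformly on $\mathcal T$, $\mathcal B$ and $H(\mathcal T)-m(\mathcal B)$ respectively.*

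**Theorem 4.2** (Asymptotic normality). *Under the same conditions, $\sqrt n(\hat H-H,\hat\beta-\beta,\hat\vartheta-\vartheta)$ converges weakly in $\ell^\infty(\mathcal T)^K\times\mathbb R^{Kd+1}$ to a centred Gaussian limit. Its covariance is that of the influence functions (C.3).*

The statements about $\hat H$ alone do not need (C5).

## 5. Examples

For analytic errors, the criterion of Theorem 2.1 can often be checked from the margins.

**Proposition 5.1.** *Let $K=2$, assume (A1)–(A6), and let $S$ be analytic. If $m$ is not identified, then $s_1/s_2$ is a function of $u_1-u_2$ on $\mathbb R^2$, and $\varepsilon_1$ and $\varepsilon_2$ have the same distribution up to location.*

*Proof.* The first claim follows from Steps 2–4 of Appendix A. Write $s_1/(s_1+s_2)=p(u_1-u_2)$ and let $\Lambda'=p$. Then $S$ is constant on the level curves of $u_2+\Lambda(u_1-u_2)$, so $S(u)=S_*(u_2+\Lambda(u_1-u_2))$ with $S_*(-\infty)=1$.

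As $u_2\to-\infty$, the argument of $S_*$ decreases to $u_1+c_1$, where $c_1=\lim_{y\to\infty}\{\Lambda(y)-y\}$. Hence $P(\varepsilon_1>u_1)=S_*(u_1+c_1)$, and $c_1$ is finite because this probability is below one. Likewise $P(\varepsilon_2>u_2)=S_*(u_2+c_2)$ with $c_2=\Lambda(-\infty)$ finite. ∎

In the examples we assume (A1)–(A4) and (A6), and we allow the common rescaling of the errors that (A4) may require.

**Example 1.** Yu and Zhang (2024) use Frank, Gaussian and Gumbel copulas with marginal survival functions $(1+\lambda e^v)^{-1/\lambda}$. These distributions are analytic, and margins with different $\lambda$ are not translates of each other. When $\lambda_T\ne\lambda_C$, their transformation and regression functions are therefore identified within the full model (2.1), and so is $S$ on $\Omega$.

**Example 2.** Consider the bivariate normal errors of Deresa and Van Keilegom (2021). With standardized errors, $(s_1/s_2)(v+y,v)\sim\exp(-vy-y^2/2)$ as $v\to-\infty$. This is not constant in $v$ when $y\ne0$. The same conclusion thus holds for every correlation in $(-1,1)$.

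**Example 3.** Let $H_1=H_2$ and $S(u)=\exp(-e^{u_1}-e^{u_2})$, so that $T$ and $C$ follow independent Cox models with a common baseline. Every $x$ is a Koziol–Green point. For any $r\ge1$, the same data arise from
$$\tilde S(u)=\exp\{-(e^{ru_1}+e^{ru_2})^{1/r}\},\qquad e^{-\tilde m_j}=e^{-m_j/r}(e^{-m_1}+e^{-m_2})^{1-1/r},$$
up to recentring at $x_0$. This is a Gumbel survival copula with arbitrary Kendall's tau in $[0,1)$. Tail conditions such as that of Heckman and Honoré (1989) select one member of this family. By Theorem 2.1, the Koziol–Green case is the only one in which such a selection is needed to determine $H$ and $m$.

## 6. Concluding remarks and future research

Under (A1)–(A6), the transformation model for a survival time and a dependent censoring time needs no parametric copula, parametric margins, linearity or tail condition, except in the Koziol–Green case.

For $K\ge3$ our result is less complete. We do not know whether Theorem 2.2(i) holds with neither analyticity nor full range, and the conditions of Theorem 2.2(ii) are only shown to be sufficient. Designs with fewer than $K$ continuous covariates are not covered. The estimators require considerable smoothness, and we have not studied their efficiency or finite sample behaviour.

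## Appendix A. Proof of Theorem 2.1

The following construction is used for every $K$. Let $x$ be regular and let $E$ be any right inverse of $Dm(x)$. Apply the inverse function theorem to $m$ on $x+\operatorname{range}(E)$. This gives an open box $U\ni m(x)$ and a $C^1$ map $\sigma:U\to\mathcal X$ with
$$m\circ\sigma=\mathrm{id},\qquad\sigma(m(x))=x,\qquad D\sigma(m(x))=E.$$
We call $\sigma$ a *chart*. Its image can be taken inside any neighbourhood of $x$. For an equivalent parameter, put $M=\tilde m\circ\sigma$ and $J=DM$.

In this appendix $K=2$ and $\kappa=s_1/s_2$.

**(Step 1) The transformations are identified.** Take any chart and put $r_j=\tilde h_j/h_j$. Write $s$ for $s(H(t)-z)$ and $\tilde s$ for $\tilde s(\tilde H(t)-M(z))$. Equality of the subdensities gives $s_j=r_j\tilde s_j$. Differentiating $S(H(t)-z)=\tilde S(\tilde H(t)-M(z))$ in $z$ gives $s=J^T\tilde s$. Hence, for $t<\tau$ and $z\in U$,
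$$\tilde s_1\{r_1(t)-J_{11}(z)\}=\tilde s_2J_{21}(z),\qquad\tilde s_2\{r_2(t)-J_{22}(z)\}=\tilde s_1J_{12}(z).\tag{A.1}$$
Since $\tilde s_j>0$, it follows that
$$\{r_1(t)-J_{11}(z)\}\{r_2(t)-J_{22}(z)\}=J_{12}(z)J_{21}(z).\tag{A.2}$$

Suppose that $r_1$ is not constant on $(-\infty,\tau)$. Then $J_{21}$ never vanishes, because $J_{21}(z)=0$ would give $r_1\equiv J_{11}(z)$. By (A.1),
$$\kappa(H(t)-z)=\frac{r_1(t)}{r_2(t)}\,\frac{J_{21}(z)}{r_1(t)-J_{11}(z)}.\tag{A.3}$$
We show that $J_{11}$ and $J_{21}$ do not depend on $z_2$.

If $r_2$ is constant, then (A.2) forces $J_{22}=r_2$ and $J_{12}=0$ on $U$. So $M(z)-(0,r_2z_2)^T$ depends only on $z_1$, and the claim follows.

If $r_2$ is not constant, then $J_{12}$ never vanishes either. For each $z$, (A.2) is a nondegenerate hyperbola containing the infinitely many points $(r_1(t),r_2(t))$. Two different equations of this form have at most two common solutions, since their difference is affine. Thus $J_{11}$ and $J_{22}$ are constant on $U$. Then $M_2(z)-J_{22}z_2$ depends only on $z_1$, and so does $J_{21}$.

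In both cases, (A.3) gives $\partial_2\kappa(H(t)-z)=0$ for all $t<\tau$. This contradicts Lemma D.3. So $r_1$ is constant, and by symmetry so is $r_2$. The normalization in (A4) yields $\tilde H=H$ on $(-\infty,\tau)$, which proves (i).

**(Step 2) If $\tilde m\ne m$, there are Koziol–Green points.** Put $g=\tilde m-m$ and $O=\{x:Dg(x)\ne0\}$. Since $g(x_0)=0$ and $\mathcal X$ is connected, $O$ is a nonempty open set. By Step 1 and (2.3),
$$s_1\nabla g_1+s_2\nabla g_2=0\qquad\text{at }H(t)-m(x),\quad t<\tau.$$
So $\kappa(H(t)-m(x))$ is constant in $t$ for each $x\in O$.

On a chart with image in $O$, write $\kappa(H(t)-z)=k(z)$. Differentiating in $z$ gives $\nabla\kappa(H(t)-z)=-\nabla k(z)$, which is nonzero by Lemma D.3. Differentiating in $t$ gives $\nabla k(z)^Th(t)=0$. Thus $h_1/h_2$ is constant, and $H_1=H_2$ on $(-\infty,\tau)$. Then $f_1/f_2=\kappa$, so every point of $O$ is a Koziol–Green point.

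**(Step 3) The Koziol–Green points contain a slab.** We first show that $g$ is a function of $\delta$. Let $\delta(x)=\delta(x')$. Because $H_1=H_2$, there are $t,t'<\tau$ with
$$H(t)-m(x)=H(t')-m(x').$$
Define
$$\mathcal F(u)=\int_{-\infty}^0s(u_1+v,u_2+v)\,dv,$$
and define $\tilde{\mathcal F}$ likewise. The vector of cumulative incidences at $(t,x)$ equals both $\mathcal F(H(t)-m(x))$ and $\tilde{\mathcal F}(H(t)-\tilde m(x))$. Therefore
$$\tilde{\mathcal F}(H(t)-\tilde m(x))=\tilde{\mathcal F}(H(t')-\tilde m(x')).$$
Lemma D.2, applied with identity transformations, shows that $\tilde{\mathcal F}$ is injective. Hence $g(x)=g(x')$, and $g=\gamma\circ\delta$ for some function $\gamma$.

Take a regular $x_1\in O$. On a chart at $x_1$ we have $\gamma(z_2-z_1)=g(\sigma(z))$, so $\gamma$ is $C^1$ near $\delta(x_1)$. Since $Dg=\gamma'(\delta)\nabla\delta^T$ and $Dg(x_1)\neq0$, we have $\gamma'\ne0$ on an open interval $I\ni\delta(x_1)$. Every regular point of the slab $\{\delta\in I\}$ therefore lies in $O$. Regular points are dense and the set of Koziol–Green points is closed in $\mathcal X$, so this is a Koziol–Green slab.

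Thus $m$ is identified if there is no such slab. Then (2.2) identifies $S$ on $\Omega$.

**(Step 4) Proof of (iii).** Suppose that a nonempty open set consists of Koziol–Green points. On a chart with image in this set,
$$\log\kappa(H(t)-z)=k(z)-\log\{h_1(t)/h_2(t)\}$$
for some function $k$. Fix $z$. The gradient of $\log\kappa$ at $H(t)-z$ equals $-\nabla k(z)=:(a_1,-a_2)^T$ for all $t<\tau$, and $a_1,a_2>0$ by Lemma D.3. Differentiating in $t$ gives
$$a_1h_1+h_1'/h_1=a_2h_2+h_2'/h_2.$$
So $h_1e^{a_1H_1}$ and $h_2e^{a_2H_2}$ are proportional. Integrating from $-\infty$ shows that $a_1H_1-a_2H_2$ is constant. Hence $H_1=H_2$ on $(-\infty,\tau)$. A slab is open, so the first claim of (iii) follows.

It remains to show that the open set yields a slab. If $\tau=\infty$, whether $x$ is a Koziol–Green point now depends only on $\delta(x)$, and $\delta$ is an open map near a regular point. So a slab exists. If $S$ is analytic, then $(\partial_1+\partial_2)\kappa$ vanishes on an open set, hence on $\mathbb R^2$, and every $x$ is a Koziol–Green point.

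**(Step 5) A slab gives equivalent parameters.** Let $\{\delta\in I\}$ be a Koziol–Green slab, and shrink $I$ so that $I\subset\delta(\mathcal X)$. Put $e=(1,-1)^T$. By Step 4, $e^T\{H(t)-m(x)\}=\delta(x)$ for $t<\tau$.

For $y\in I$, the set $\Omega\cap\{e^Tu=y\}$ is a line or a lower half-line, and $s_1/(s_1+s_2)$ equals a constant $p(y)$ on it. Moreover, $\Omega$ contains the open set
$$\Omega_0=\{u:e^Tu\in I,\ u_2<v_0\},$$
where $v_0=\infty$ if $\tau=\infty$, and $v_0=H_2(\tau)-\sup m_2$ otherwise. Hence $p$ is $C^1$, and $p'>0$ by Lemma D.3.

Take any nonzero smooth function $\omega$ with compact support in $I$ and $0\le\omega<1$. Define $\gamma:\mathbb R\to\mathbb R^2$ by
$$\gamma'=\omega\,(1-p,\,-p)^T,\qquad\gamma(0)=0,$$
and put
$$\Phi(u)=u-\gamma(e^Tu),\qquad\tilde m=m+\gamma\circ\delta,\qquad\tilde H=H.$$
We have $e^T\gamma'=\omega<1$. So $\Phi$ is a $C^2$ diffeomorphism of $\mathbb R^2$ that moves points by a bounded distance, and
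$$(D\Phi)^{-1}=\mathrm{Id}+\frac{\gamma'e^T}{1-\omega}.$$
Also, $H(t)-\tilde m(x)=\Phi(H(t)-m(x))$ for $t<\tau$.

Let $S^0=S\circ\Phi^{-1}$, $s^0=-\nabla S^0$ and $\varphi^0=\partial_1\partial_2S^0$. Then
$$s^0\circ\Phi=s+\frac{s^T\gamma'}{1-\omega}\,e.\tag{A.4}$$
On $\Omega$ we have $s^T\gamma'=0$, so $s^0\circ\Phi=s$. Hence $(H,\tilde m,S^0)$ reproduces the subdensities (2.2).

Next we examine the sign of $\varphi^0$. Outside the strip $\{e^Tu\in\operatorname{supp}\omega\}$, $\Phi$ is locally a translation, and $\varphi^0\circ\Phi=\varphi>0$. On $\Omega_0$, differentiating $(1-p)s_1=ps_2$ in $u_1$ and using $\partial_1s_2=\partial_2s_1$ gives
$$(1-p)\partial_1s_1-p\,\partial_2s_1=p'(s_1+s_2).$$
Therefore, on $\Omega_0$,
$$\varphi^0\circ\Phi=-(\nabla s_1)^T(D\Phi)^{-1}(0,1)^T=\varphi+\frac{\omega\,p'\,(s_1+s_2)}{1-\omega}>0.\tag{A.5}$$

If $\tau=\infty$, these two cases cover the plane. The function $S^0$ tends to one when both arguments tend to $-\infty$, and to zero when either tends to $+\infty$. So it is the survival function of the density $\varphi^0$. Since $\Phi$ is a translation on each side of the strip, the marginal densities are translates of $\varphi_1$ and $\varphi_2$. Thus (A5) holds, and we take $\tilde S=S^0$.

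**(Step 6) Finite follow-up.** Let $\tau<\infty$. Choose $R$ with $\Omega\subset(-\infty,R-2]^2$, and scale $\omega$ so that $\|\gamma\|\le1$. There is a finite $v_1$, not depending on this scaling, such that $\Phi$ maps the part of the strip with $u_2>v_1$ into $[R+1,\infty)^2$.

The part of the strip with $v_0\le u_2\le v_1$ is compact. There $\varphi^0\circ\Phi\to\varphi$ uniformly as $\omega$ is scaled to zero. For a small multiple of $\omega$, we therefore have $\varphi^0>0$ outside $[R+1,\infty)^2$. We now redistribute the mass in the upper quadrant.

Let $N=(N_1,N_2)$ have independent components supported in $[R,R+1]$, with a smooth distribution function $\chi$. Let $\zeta$ be a smooth bounded density that is positive exactly on $(R,\infty)$, with survival function $\bar\zeta$. With $\vee$ the coordinatewise maximum, put
$$\tilde S(u)=S^0(u)-E\,S^0(u\vee N)+E\,S^0(N)\,\bar\zeta(u_1)\bar\zeta(u_2).$$
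This function has the same limits at infinity as $S^0$. It equals $S^0$ on $(-\infty,R)^2$, which contains $\Phi(\Omega)$. Furthermore,
$$-\partial_1\tilde S(u)=s_1^0(u)-\chi(u_1)\,E\,s_1^0(u_1,u_2\vee N_2)+E\,S^0(N)\,\zeta(u_1)\bar\zeta(u_2),\tag{A.6}$$
and symmetrically for $\partial_2\tilde S$. Hence $\tilde S$ is $C^2$, with
$$\partial_1\partial_2\tilde S(u)=\{1-\chi(u_1)\chi(u_2)\}\varphi^0(u)+E\,S^0(N)\,\zeta(u_1)\zeta(u_2)>0.$$
By (A.4), $s^0$ is bounded. Letting $u_2\to\pm\infty$ in (A.6) then shows that the first marginal density is bounded and continuous, and the second is treated alike. So $\tilde S$ satisfies (A5).

For every $\tau$, we have obtained an equivalent parameter with $\tilde m_1\ne m_1$ for each admissible $\omega$. If it had the true conditional distribution of $T$, taking $x=x_0$ would show that $\tilde\varepsilon_1$ and $\varepsilon_1$ have the same strictly increasing distribution function. This would force $\tilde m_1=m_1$, a contradiction. The proof of (ii) is complete. ∎

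## Appendix B. Proof of Theorem 2.2

**(Step 1) The transformations.** For $\rho\in\mathbb R^K$, let $\mathcal D_\rho(u)$ be the determinant of the square matrix with first column $(0,\rho^T)^T$ and remaining columns $D\Theta(u)$. By (3.1), $D_x\ell=-D\Theta\,Dm$. Hence
$$\sum_{j=1}^K\rho_j\alpha_j(t,x)=(-1)^K\,\mathcal D_\rho(H(t)-m(x))\,\mu(x),\tag{B.1}$$
where $\mu(x)$ is the vector of $K\times K$ minors of $Dm(x)$.

Let $\rho\ne0$ and $t<\tau$. By Lemma D.4, $\mathcal D_\rho$ is not identically zero. If $m(\mathcal X)=\mathbb R^K$, the open set $\{x:\mathcal D_\rho(H(t)-m(x))\ne0\}$ is nonempty. If $S$ is analytic, this set is dense, because the zeros of $\mathcal D_\rho$ are nowhere dense and $m$ is open near regular points. In either case it contains a regular point, and (B.1) is nonzero there.

In the analytic case, (B.1) is nonzero on a dense open set. So $\rho^T\Gamma(t)\rho>0$, and (C4) holds.

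An equivalent parameter satisfies (3.2) with the same coefficients. Thus (B.1) vanishes for all $x$ when $\rho=\tilde\eta(t)-\eta(t)$. It follows that $\tilde\eta=\eta$, and the normalization gives $\tilde H=H$ on $(-\infty,\tau)$. This proves (i).

**(Step 2) A linear relation.** Assume the analyticity conditions of (ii), and suppose that $\tilde m\ne m$. Then $D\tilde m(x)\ne Dm(x)$ at some regular $x$. The columns of the right inverses of $Dm(x)$ span $\mathbb R^d$, so there is a chart with $J(z)\ne\mathrm{Id}$ for all $z\in U$.

By Step 1 and (3.1), $\tilde\Theta(H(t)-M(z))=\Theta(H(t)-z)$. Differentiating in $z$ and in $t$ gives
$$D\tilde\Theta\,J=D\Theta,\qquad D\tilde\Theta\,h=D\Theta\,h.\tag{B.2}$$
For each $t$, Lemma D.4 and analyticity show that $D\Theta$ has rank $K$ for a dense set of $z$. There $D\tilde\Theta$ also has rank $K$, and (B.2) gives $\{J(z)-\mathrm{Id}\}h(t)=0$. By continuity this holds for all $t<\tau$ and $z\in U$.

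Let $\mathcal L=\operatorname{span}\{h(t):t<\tau\}$. We have shown that $M(z)-z$, and hence $J(z)$, is constant along $\mathcal L$ within $U$. Since $\tilde s=s$, the first row of the first equation in (B.2) gives
$$s(H(t)-z)^T\{J(z)-\mathrm{Id}\}=0.$$
Take $t=0$, and let $c(z)$ be a nonzero column of $J(z)-\mathrm{Id}$. Then
$$c(z)^Ts(-z+l)=0\tag{B.3}$$
for small $l\in\mathcal L$, and by analyticity for all $l\in\mathcal L$.

For a nonempty $I\subset\{1,\dots,K\}$, let $s^I=(s^I_j)_{j\in I}$ be as in Lemma D.1. Call $I$ *degenerate at $u$* if the vectors $s^I(u+l)$, $l\in\mathcal L$, do not span $\mathbb R^I$. This is the vanishing of a family of determinants that are analytic in $u$. So either it holds only on a nowhere dense set, or it holds everywhere, in which case we call $I$ *degenerate*.

By (B.3), $\{1,\dots,K\}$ is degenerate. Since $H(t)\in\mathcal L$ for $t<\tau$, the functions $f_j(t|x)/h_j(t)=s_j(H(t)-m(x))$ are linearly dependent for every $x$. So (b) fails.

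**(Step 3) Two transformations coincide.** Let $I$ be a minimal degenerate set. Since $s_j^I>0$, it has at least two elements.

Let $I'$ be a nonempty proper subset of $I$. The vectors $(s^I_j(u+l))_{j\in I'}$, $l\in\mathcal L$, span $\mathbb R^{I'}$ for all $u$ in a dense open set. Otherwise the corresponding determinants would vanish identically, and letting $u_i\to-\infty$ for $i\in I\setminus I'$ would make $I'$ degenerate by Lemma D.1. Consequently, for $u$ in a dense open set, there is $c(u)\in\mathbb R^I$ with no zero coordinate such that
$$c(u)^Ts^I(u+l)=0\qquad\text{for all }l\in\mathcal L.\tag{B.4}$$

Suppose that the projection of $\mathcal L$ on $\mathbb R^I$ has dimension at least two. Take $v\in\mathcal L$ whose projection is not proportional to that of $h(0)$, and put
$$l^*=v-h(0)\min_{j\in I}\frac{v_j}{h_j(0)}.$$
Then $l_j^*\ge0$ for $j\in I$, and $I'=\{j\in I:l_j^*=0\}$ is a nonempty proper subset of $I$.

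Replace $l$ by $l-al^*$ in (B.4). For $j\in I\setminus I'$, the function $s_j^I(u+l-al^*)$ is bounded by $\varphi_j(u_j+l_j-al_j^*)$. The sum of these bounds is integrable in $a$, so it tends to zero along some sequence $a\to\infty$. For $j\in I'$, Lemma D.1 gives the limit $s_j^{I'}(u+l)$. Therefore
$$\sum_{j\in I'}c_j(u)\,s_j^{I'}(u+l)=0\qquad\text{for all }l\in\mathcal L.$$
So $I'$ is degenerate, which contradicts minimality.

The projection is thus one-dimensional, and the $h_j$, $j\in I$, are proportional on $(-\infty,\tau)$. By (A4) the corresponding $H_j$ coincide there, so (a) fails as well. Hence either (a) or (b) implies $\tilde m=m$, and (2.2) then identifies $S$ on $\Omega$. ∎

## Appendix C. Proofs of Theorems 4.1 and 4.2

**(Step 1) Consistency.** Let $\|\cdot\|_{C^1}$ be the norm of $C^1(\mathcal T\times\mathcal B)$. The mean $E\hat\pi$ is the convolution of $\pi$ with the scaled kernel, so $\|E\hat\pi-\pi\|_{C^1}=O(b^\nu)$.

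The summands of $\hat\pi$ and of its first derivatives are $O(b^{-d-2})$ and have variance $O(b^{-d-3})$. Their Lipschitz constants grow polynomially in $n$. Bernstein's inequality on a grid of polynomial size therefore gives
$$\|\hat\pi-\pi\|_{C^1}=O_p(\epsilon_n).$$

Formulas (3.3)–(3.6) compose bounded linear maps with pointwise smooth operations, namely products, exponentials, logarithms and inverses. They use at most one derivative of $\pi$. By (C2), (C4) and (C5), all arguments stay in compact subsets of the domains of these operations. The formulas thus define a $C^\infty$ map
$$\pi\mapsto(Q,h,H,m,\beta,\vartheta)$$
from a $C^1$ neighbourhood of the true $\pi$, with uniform norms on the image. This gives the rates for $\hat Q$, $\hat H$ and $\hat m$.

For $u\in H(\mathcal T)-m(\mathcal B)$, the minimizing property then gives $\|H(\hat t)-m(\hat x)-u\|=O_p(\epsilon_n)$ uniformly. Since $S$ is Lipschitz by Lemma D.1, Theorem 4.1 follows.

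**(Step 2) Linearization.** The remainder in the first-order expansion of the above map is $O_p(\epsilon_n^2)=o_p(n^{-1/2})$. Denote derivatives in a direction $\dot\pi$ by a dot.

By (3.6), $\dot\ell(t,x)$ is a sum of continuous multiples of $\dot\pi(t,x)$ and of integrals of continuous multiples of $\dot\pi(\cdot,x)$ over $[t_-,t]$. By (3.3),
$$\dot\eta(t)=\int\Big(B_0\dot\ell+B_1\partial_t\dot\ell+\sum_iB_{2i}\,\partial_{x_i}\dot\ell\Big)dx=\int B\dot\ell\,dx+\frac d{dt}\int B_1\dot\ell\,dx.$$
Here the matrices $B_0,B_1,B_{2i}$ are $C^1$ in $(t,x)$ and contain the factor $w(x)$. The second equality is an integration by parts, with $B=B_0-\partial_tB_1-\sum_i\partial_{x_i}B_{2i}$.

Put
$$V(t)=\int(B_1\dot\ell)(t,x)\,dx+\int_0^t\!\int(B\dot\ell)(v,x)\,dx\,dv.$$
Then $\int_0^t\dot\eta=V(t)-V(0)$. The constant $V(0)$ cancels in the normalization of $h_j$, and
$$\frac{\dot h_j(t)}{h_j(t)}=V_j(t)-\int_0^1h_jV_j,\qquad\dot H_j(t)=\int_0^t\dot h_j.$$
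By Fubini's theorem, each $\dot H_j(t)$ has the form
$$\iint c_t(v,x)^T\dot\pi(v,x)\,dv\,dx.\tag{C.1}$$
The functions $c_t$ are uniformly bounded and vanish outside $\mathcal T\times\mathcal B$. They are continuous except at $v\in\{t_-,0,1,t,t_+\}$, and for $t<t'$,
$$\|c_t(v,x)-c_{t'}(v,x)\|\le C_0\{t'-t+I(t\le v\le t')\}.\tag{C.2}$$

In (3.4) and (3.5), $h$ enters only under an integral over time. The remaining derivatives are taken in $x$, under an integral with weight $w$. After integration by parts in $x$, the entries of $\dot\beta$ and $\dot\vartheta$ also have the form (C.1), with coefficients that do not depend on $t$.

**(Step 3) Weak convergence.** At $\dot\pi=E\hat\pi-\pi$, (C.1) is $O(b^\nu)=o(n^{-1/2})$ uniformly in $t$. Index the components of $c_t$ like those of $\pi$, and define
$$\psi_t(Z,\Delta,X)=c_{t,\Delta}(Z,X)+\int_{-\infty}^Zc_{t,+}(v,X)\,dv+\int c_{t,X}(v,X)\,dv.\tag{C.3}$$
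Let $\psi_{t,b}$ be the kernel average of $\psi_t$ in $(Z,X)$, and let $P_n$ be the empirical measure. At $\dot\pi=\hat\pi-E\hat\pi$, (C.1) equals $(P_n-P)\psi_{t,b}$.

The functions $\psi_t$ and $\psi_{t,b}$ are uniformly bounded and vanish for $X$ outside a small neighbourhood of $\mathcal B$. The pair $(Z,X)$ has a bounded density near $\mathcal T\times\mathcal B$. By (C.2), their oscillation over a $t$-interval of length $\epsilon^2$ has $L^2(P)$ norm $O(\epsilon)$. So the classes $\{\psi_t\}$ and $\{\psi_{t,b}-\psi_t\}$ have bracketing numbers $O(\epsilon^{-2})$, uniformly in small $b$.

By dominated convergence, $\psi_{t,b}\to\psi_t$ in $L^2(P)$ for each $t$. The oscillation bound makes this convergence uniform in $t$.

We use two standard facts about uniformly bounded classes (van der Vaart, 1998, Lemma 19.34 and Theorem 19.5). If the $L^2(P)$ radius is below $\epsilon$, the expected supremum of the empirical process is at most a constant times the bracketing integral up to $\epsilon$, once $n$ exceeds a threshold depending only on $\epsilon$ and the bounds. If the bracketing integral is finite, the class is Donsker. The first fact gives
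$$\sup_t\big|\sqrt n(P_n-P)(\psi_{t,b}-\psi_t)\big|=o_p(1).$$
The second, applied jointly to all components, proves Theorem 4.2. ∎

## Appendix D. Lemmas

Assumptions (A4) and (A5) are in force throughout.

**Lemma D.1.** *For $j\in I\subset\{1,\dots,K\}$, let $s_j^I(u)=-\partial_jP(\varepsilon_i>u_i,\ i\in I)$. Then $0<s_j^I(u)\le\varphi_j(u_j)$, and $s_j^I$ is nonincreasing in $u_i$ for $i\ne j$. If $j\in I'\subset I$, then $s_j^I\to s_j^{I'}$ as $u_i\to-\infty$ for all $i\in I\setminus I'$. For $K=2$, $\partial_2s_1=\partial_1s_2=-\varphi$.*

*Proof.* Write $\varphi(u_j,v)$ with $v=(v_i)_{i\ne j}$. Since $\varphi$ and $\varphi_j$ are continuous, Scheffé's lemma shows that $u_j\mapsto\varphi(u_j,\cdot)$ is continuous in $L^1$. Hence $s_j^I(u)$ is the integral of $\varphi(u_j,v)$ over $\{v_i>u_i,\ i\in I\setminus\{j\}\}$. All claims follow from this formula. ∎

The next lemma is the connected substitutes argument of Berry et al. (2013).

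**Lemma D.2.** *Let $T_i=H_i^{-1}(z_i+\varepsilon_i)$ and $F_j(t;z)=P(T_j\le t,\ T_j=\min_iT_i)$. For each $t$, the map $z\mapsto(F_j(t;z))_{j=1}^K$ is injective.*

*Proof.* Let $z\ne z'$. Exchanging them if necessary, assume that $I=\{j:z_j'>z_j\}$ is nonempty. The sum $\sum_{j\in I}F_j$ is the probability of
$$\Big\{\min_{j\in I}T_j\le\min\big(t,\min_{j\notin I}T_j\big)\Big\}.$$
This event shrinks when $z$ is replaced by $z'$. It loses the nonempty open set on which $z_j+\varepsilon_j<H_j(t)<z_j'+\varepsilon_j$ for $j\in I$ and $z_j+\varepsilon_j>H_j(t)$ for $j\notin I$. So the sum strictly decreases. ∎

**Lemma D.3.** *Let $K=2$ and $\kappa=s_1/s_2$. For all $z\in\mathbb R^2$ and $t_1\in\mathbb R$, there are $t,t'<t_1$ with $\partial_2\kappa(H(t)-z)<0$ and $\partial_1\kappa(H(t')-z)>0$.*

*Proof.* Suppose that $\partial_2\kappa\ge0$ at $H(t)-z$ for all $t<t_1$. At these points,
$$\partial_2\log s_2\le\partial_2\log s_1<0\qquad\text{and}\qquad\partial_1s_2<0.$$
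So $s_2(H(t)-z)$ decreases in $t$ on $(-\infty,t_1]$. It follows that
$$1\ge\int_{-\infty}^{t_1}h_2(t)\,s_2(H(t)-z)\,dt\ge s_2(H(t_1)-z)\int_{-\infty}^{t_1}h_2(t)\,dt=\infty,$$
a contradiction. Exchanging the two indices gives the second claim. ∎

**Lemma D.4.** *For every $\rho\ne0$, the determinant $\mathcal D_\rho$ of Appendix B is not identically zero on $\mathbb R^K$.*

*Proof.* The $C^1$ map
$$\Xi(a,u)=\Theta(u)-a\,(0,\rho^T)^T$$
from $\mathbb R^{K+1}$ to itself has Jacobian determinant $-\mathcal D_\rho(u)$. If this vanished identically, Sard's theorem would make the image of $\Xi$ a null set. We show that the image contains an open set. Changing the sign of $\rho$ and relabelling, we may assume that $\rho_1>0$.

We first show that
$$c:=\inf\Big\{\max_js_j(u):\tfrac13\le S(u)\le\tfrac23\Big\}>0.$$
Choose $R$ with $P(|\varepsilon_j|\ge R)<1/(3K)$ for all $j$. If $S(u)\in[\frac13,\frac23]$, then every $u_i\le R$ and some $u_j\ge-R$. By Lemma D.1, $s_j(u)$ is at least its value when the other coordinates are raised to $R$. That value has a positive minimum over $u_j\in[-R,R]$, which proves $c>0$.

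Fix $q\in(\frac13,\frac23)$ and $\lambda\in(-\infty,\log c)^K$. We solve $\Xi(a,u)=(q,\lambda^T)^T$. Put $p_j(a)=\exp(\lambda_j+a\rho_j)$, and choose $\bar a>0$ with $p_1(\bar a)>\sup\varphi_1$. Let $p_-$ and $p_+$ be the minimum and maximum of $p_j(a)$ over all $j$ and $a\in[0,\bar a]$.

Each $\varphi_j$ has lower limit zero at $-\infty$. So there is $u^0$ with
$$S(u^0)>q\qquad\text{and}\qquad\varphi_j(u_j^0)<c\,p_-/p_+\quad\text{for all }j.$$
For $y$ in the unit simplex of $\mathbb R^K$, $S$ decreases to zero along the ray from $u^0$ in direction $y$, with negative derivative. The ray therefore contains exactly one point $u(y)$ with $S(u(y))=q$, and $u(y)$ is continuous in $y$.

Put $W_j=s_j(u(y))/p_j(a)$ and $W=\max_jW_j$. Then $W\ge c/p_+$. Following the construction of Nash (1951), define a continuous map of the product of the simplex and $[0,\bar a]$ into itself by
$$y_j\mapsto\frac{y_j+W-W_j}{1+\sum_i(W-W_i)},\qquad a\mapsto\min\{\bar a,\max(0,a+W-1)\}.$$
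By Brouwer's theorem it has a fixed point $(y,a)$. At this point,
$$y_j\sum_i(W-W_i)=W-W_j\qquad\text{for all }j.$$

Take $j$ with $W_j=W$. If $y_j=0$, then $u_j(y)=u_j^0$, and $W\le\varphi_j(u_j^0)/p_-<c/p_+$, which is impossible. So $y_j>0$, and the last display gives $W_i=W$ for all $i$.

If $a=0$, then $p_i(0)<c$ for all $i$, so $W>1$ and the map increases $a$. If $a=\bar a$, then $W=W_1<1$ and the map decreases $a$. Thus $0<a<\bar a$, which forces $W=1$.

Hence $S(u(y))=q$ and $s_j(u(y))=p_j(a)$ for all $j$. That is, $\Xi(a,u(y))=(q,\lambda^T)^T$. The image of $\Xi$ therefore contains $(\frac13,\frac23)\times(-\infty,\log c)^K$. ∎

## References

Abbring, J.H., van den Berg, G.J., 2003. The identifiability of the mixed proportional hazards competing risks model. *J. R. Stat. Soc. B* 65, 701–710.

Berry, S., Gandhi, A., Haile, P., 2013. Connected substitutes and invertibility of demand. *Econometrica* 81, 2087–2111.

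Chiappori, P.-A., Komunjer, I., Kristensen, D., 2015. Nonparametric identification and estimation of transformation models. *J. Econometrics* 188, 22–39.

Czado, C., Van Keilegom, I., 2023. Dependent censoring based on parametric copulas. *Biometrika* 110, 721–738.

Deresa, N.W., Van Keilegom, I., 2021. On semiparametric modelling, estimation and inference for survival data subject to dependent censoring. *Biometrika* 108, 965–979.

Deresa, N.W., Van Keilegom, I., 2024. Copula based Cox proportional hazards models for dependent censoring. *J. Amer. Statist. Assoc.* 119, 1044–1054.

Härdle, W., Stoker, T.M., 1989. Investigating smooth multiple regression by the method of average derivatives. *J. Amer. Statist. Assoc.* 84, 986–995.

Heckman, J.J., Honoré, B.E., 1989. The identifiability of the competing risks model. *Biometrika* 76, 325–330.

Hiabu, M., Lo, S.M.S., Wilke, R.A., 2023. Identifiability and estimation of the competing risks model under exclusion restrictions. arXiv:2309.01465.

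Horowitz, J.L., 1996. Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. *Econometrica* 64, 103–137.

Koziol, J.A., Green, S.B., 1976. A Cramér–von Mises statistic for randomly censored data. *Biometrika* 63, 465–474.

Lee, S., 2006. Identification of a competing risks model with unknown transformations of latent failure times. *Biometrika* 93, 996–1002.

Lee, S., Lewbel, A., 2013. Nonparametric identification of accelerated failure time competing risks models. *Econometric Theory* 29, 905–919.

Nash, J., 1951. Non-cooperative games. *Ann. of Math.* 54, 286–295.

Oakes, D., 1989. Bivariate survival models induced by frailties. *J. Amer. Statist. Assoc.* 84, 487–493.

Shih, J.-H., Lo, S.M.S., Wilke, R.A., 2026. Nonparametric regression with dependent censoring or competing risks. arXiv:2603.22914.

Tedesco, L., 2026. Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.

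Tsiatis, A., 1975. A nonidentifiability aspect of the problem of competing risks. *Proc. Natl. Acad. Sci. USA* 72, 20–22.

van der Vaart, A.W., 1998. *Asymptotic Statistics*. Cambridge University Press.

Yu, H., Zhang, L., 2024. Copula-based semiparametric nonnormal transformed linear model for survival data with dependent censoring. arXiv:2406.02948.

Zheng, M., Klein, J.P., 1995. Estimates of marginal survival for dependent competing risks based on an assumed copula. *Biometrika* 82, 127–138.
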